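\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amssymb, mathrsfs, amsthm, amsmath}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathscr{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Core equivalence with large agents of arbitrary types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider exchange economies with strictly convex preferences, positive endowments, finitely many large agents, and possibly a continuum of small ones. We introduce a test on net trades that does not require any two agents to be alike. Core equivalence fails if no competitive allocation passes the test. With smooth preferences every core allocation that passes is competitive, and if Engel curves are also parallel the test is necessary and sufficient for equivalence. We deduce that a finite economy has core equivalence only if there are no gains from trade, and we determine when equivalence in a smooth economy survives perturbation. If there is a continuum of small agents and commodities are indispensable, equivalence holds on an $L^1$-open and dense set of endowments if and only if there is at most one large agent.
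\end{abstract}

\section{Introduction}

The core explains price taking when every agent is small (\cite{Edgeworth81}, \cite{DebreuScarf63}, \cite{Aumann64}). When some agents are large it sometimes does and sometimes does not. We ask what distinguishes the two cases.

The classical answers rely on exact copies. \cite{Shitovitz73} obtained equivalence for two or more atoms of one type, and \cite{GabszewiczMertens71} obtained it when the atoms have enough identical small rivals. \cite{DGSV72} gave conditions under which a core allocation is competitive for the small agents. In the other direction, \cite{Clark21} asked which economies have non-competitive core allocations, and studied linear economies with two types, one of which is a single atom.\footnote{Theorem 1 of that paper needs a further hypothesis, and we do not use it. Take a unit mass of small agents with utility $x_1+x_2$ and endowment $(1,1)$, and a unit atom with utility $2x_1+x_2$ and endowment $(1/2,1/2)$. The atom can realise all the gains from trade with either half of the small agents. So in the core it receives $(1,0)$, and every core allocation is competitive.}

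We replace the comparison of types by a test on net trades. The trades are \emph{separating} if the market splits into parts that are self-sufficient, at least in a limiting sense, and the self-sufficient coalitions give enough linear equations to rule out payments among the atoms. Throughout, preferences are strictly convex, endowments are positive, characteristics lie in a compact set, and there are finitely many atoms. Our main theorem says that equivalence requires a separating competitive allocation, and that with smooth preferences a separating core allocation is competitive. For smooth economies with parallel Engel curves this answers Clark's question completely. With general income effects the necessary condition is not sufficient, and we show by example that no condition on equilibrium trades alone can be both.

Three further results follow. First, a finite economy with gains from trade always has a non-competitive core allocation. No smoothness or genericity is needed, so the limit of Debreu and Scarf is never reached in such an economy. Second, the theorems of Shitovitz and of Gabszewicz and Mertens are not knife-edge results. If preferences are smooth, there are at least two atoms, and the equilibrium trades of the small agents span the budget hyperplane, then \emph{exact} equivalence persists in all nearby economies, where the copies have disappeared. Third, suppose that there are small agents and that commodities are indispensable. Then one atom, however large, leaves equivalence intact for an $L^1$-open and dense set of endowments, and two atoms do not.

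Several ingredients are old. The separation argument in Proposition \ref{prices} is the standard one (see \cite{Hildenbrand74}), and the last part of that proposition is Shitovitz's theorem on budgetary exploitation. The idea that a split market puts small agents on their budget lines comes from the work on mixed markets cited above, which is surveyed by \cite{GabszewiczShitovitz92}. Lemma \ref{no_block} is in the spirit of the study of unequal treatment by \cite{Green72}.

\section{Model}

\paragraph{The economy} There are $l\geq 2$ commodities. We write $|\cdot|$ for the Euclidean norm, $\one$ for $(1,\dots,1)$, $\Delta$ for the price simplex, and $\Delta^\circ$ for its strictly positive part. The relation $a>b$ means $a\geq b$ and $a\neq b$, and $a\gg b$ means strict inequality in each coordinate.

The consumers form a finite measure space $(T,\mathscr{T},\mu)$. It consists of atoms $A_1,\dots,A_k$, where $k\geq0$, and an atomless part $T_0$ of \emph{small} consumers, which may be null. We assume $T$ is neither null nor a single atom, and we ignore null sets. For a function $f$ on $T$ we write $f_t$ for its value at $t$ and $f(S)$ for $\int_S f\,d\mu$. The \emph{pattern} of $S\in\mathscr{T}$ is the set $\{j:A_j\subseteq S\}$. We often use Lyapunov's theorem: for integrable $f:T_0\to\R^N$, the set $\{f(S):S\subseteq T_0\}$ is compact and convex, and equals $\{\int_{T_0}\rho f: 0\leq\rho\leq1\}$.

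Preferences come from a compact metric space $\Theta$ and a continuous function $u:\Theta\times\R^l_+\to\R_+$. We assume that $u(\theta,0)=0$, that $u(\theta,b)>0$ for $b\gg0$, and that whenever $u(\theta,b)>0$ we have:
\begin{enumerate}
\item Monotonicity: $a>b$ implies $u(\theta,a)>u(\theta,b)$.
\item Strict convexity: $a\neq b$ and $u(\theta,a)\geq u(\theta,b)$ imply $u(\theta,\lambda a+(1-\lambda)b)>u(\theta,b)$ for $0<\lambda<1$.
\end{enumerate}
This covers Cobb--Douglas preferences as well as all continuous preferences that are strictly monotone and strictly convex on $\R^l_+$.

\begin{definition}
An economy $\E$ consists of such a measure space, a measurable assignment of preferences $\theta:T\to\Theta$, and a measurable initial allocation $\omega$ with values in a compact subset of $\R^l_{++}$.
\end{definition}

We put $u_t=u(\theta_t,\cdot)$. A price $q\in\Delta$ \emph{supports} $b$ for $\theta$ if $u(\theta,a)\geq u(\theta,b)$ implies $q\cdot a\geq q\cdot b$. Commodities are \emph{indispensable} if $u$ vanishes on the boundary of $\R^l_+$. The economy is \emph{smooth} if, in addition, for every $\theta$ each $b\gg0$ has only one supporting price. Differentiability with a non-zero gradient ensures this uniqueness.

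\paragraph{Core and competitive equilibrium} An \emph{allocation} is an integrable $x:T\to\R^l_+$. Its net trade is $z=x-\omega$, and it is \emph{feasible} if $z(T)=0$. A \emph{coalition} is a set $S$ of positive measure. It \emph{blocks} $x$ if some allocation $a$ has $a(S)=\omega(S)$ and $u_t(a_t)>u_t(x_t)$ on $S$. A feasible allocation is \emph{Pareto optimal} if $T$ does not block it. Let $d(\theta,p,w)$ be demand at prices $p\in\Delta^\circ$ and wealth $w\geq0$, and put $d_t=d(\theta_t,\cdot,\cdot)$.

\begin{definition}
The core $C(\E)$ consists of the feasible allocations that no coalition blocks. The set $W(\E)$ of competitive allocations consists of the feasible $x$ such that $x_t=d_t(p,p\cdot\omega_t)$ for some $p\in\Delta^\circ$ and all $t$.
\end{definition}

We use four standard consequences of the assumptions.
\begin{itemize}
\item[(F1)] Demand is single-valued and continuous, costs $w$, and is supported by $p$. Conversely, if $q$ supports $b$, $u(\theta,b)>0$ and $q\cdot b>0$, then $q\in\Delta^\circ$ and $b=d(\theta,q,q\cdot b)$.
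\item[(F2)] As $p$ approaches the boundary of $\Delta$, $|d(\theta,p,w)|\to\infty$ uniformly in $\theta$ and in $w$ from a compact subset of $(0,\infty)$. Hence aggregate demand tends to infinity, uniformly over wealth functions that have a common upper bound and integrals bounded away from zero.
\item[(F3)] Core allocations are \emph{individually rational}: $u_t(x_t)\geq u_t(\omega_t)$. Suppose $x$ is individually rational, $u_t(a_t)\geq u_t(x_t)$ on $S$, and $a(S)\leq\omega(S)$. Then $S$ blocks $x$ if $a(S)\neq\omega(S)$, or if a non-null part of $S$ strictly prefers $a$.
\item[(F4)] If $x_t$ is at least as good as $d_t(p,p\cdot\omega_t+\varphi_t)$ on $S$, and $\varphi(S)\geq0$, then $S$ does not block $x$. In particular $W(\E)\subseteq C(\E)$.
\end{itemize}

Our first result describes the core by one price system for each pattern. Define
\[
e(\theta,q,b)=\inf\{q\cdot a: u(\theta,a)>u(\theta,b)\}.
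\]
This function is upper semicontinuous. We have $0\leq e(\theta,q,b)\leq q\cdot b$, with equality on the right exactly when $q$ supports $b$. Given an allocation $x$, put $s_t(q)=e(\theta_t,q,x_t)-q\cdot\omega_t$. Thus $s_t(q)\leq q\cdot z_t$.

\begin{proposition}\label{prices}
A feasible allocation $x$ is in the core if and only if for each $J\subseteq\{1,\dots,k\}$ there is $q_J\in\Delta$ such that
\begin{equation}\label{pattern}
\int_S s_t(q_J)\,d\mu\geq0\quad\text{for every $S$ of pattern $J$.}
\end{equation}
In that case:
\begin{enumerate}
\item If a coalition $S$ of pattern $J$ has $z(S)=0$, then $q_J$ supports $x_t$ on $S$. Moreover $s_t(q_J)\leq0$ on $T_0\cap S$ and $s_t(q_J)\geq0$ on $T_0\setminus S$.
\item The \emph{efficiency price} $p=q_{\{1,\dots,k\}}$ is strictly positive, $x_t=d_t(p,p\cdot x_t)$ on $T$, and $p\cdot z_t\leq0$ on $T_0$. The wealth $p\cdot x_t$ is bounded and bounded away from zero.
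\end{enumerate}
\end{proposition}

\begin{proof}
Let $x$ be in the core. Let $V$ be the set of vectors $(a-\omega)(S)$, where $S$ has pattern $J$ and $a$ is an allocation at least as good as $x$ on $S$. It is convex, by convexity of preferences on the atoms and Lyapunov's theorem on $T_0$. By (F3) it contains no strictly negative vector. So some $q_J\in\Delta$ is non-negative on $V$. Enumerate the rational bundles, and let $a^n_t$ be the cheapest at $q_J$ among $x_t$ and those of the first $n$ rational bundles that $t$ prefers to $x_t$. Then $q_J\cdot a^n_t$ decreases to $e(\theta_t,q_J,x_t)$, which gives (\ref{pattern}).

Conversely, suppose $S$ has pattern $J$ and blocks $x$ with $a$. Then $q_J\cdot a_t\geq e(\theta_t,q_J,x_t)$ on $S$. The inequality is strict when $q_J\cdot a_t>0$, because $a_t$ can be scaled down slightly. Since $q_J\cdot a(S)=q_J\cdot\omega(S)>0$, condition (\ref{pattern}) fails.

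For point 1, we have $0\leq\int_Ss_t(q_J)\leq q_J\cdot z(S)=0$. So $s_t(q_J)=q_J\cdot z_t$ on $S$, and $q_J$ supports $x_t$ there. The signs follow from (\ref{pattern}) on removing small consumers from $S$ or adding them to it. For point 2 take $S=T$ and use (F1). Wealth is bounded on $T_0$ by $p\cdot\omega_t$, and there are finitely many atoms. Individual rationality bounds it away from zero.
\end{proof}

\paragraph{Separating trades} Fix a bundle $m>0$, the \emph{numeraire}, and let $\pi$ be the orthogonal projection onto $m^\perp$. A \emph{trade} is an integrable $y:T\to m^\perp$ with $y(T)=0$. The trade of a feasible allocation is $y=\pi z$. It records what changes hands apart from payments in the numeraire. A set $S$ is \emph{self-sufficient} if $y(S)=0$.

\begin{definition}
A trade $y$ is split if
\[
\inf\left\{\frac{|y(S)|}{\mu(S)}: 0<\mu(S)\leq\frac{\mu(T)}{2}\right\}=0.
\]
Its rank is the dimension of the subspace of $\R^k$ spanned by the indicator vectors of the patterns of self-sufficient sets. It is separating if it is split and has rank $k$. It is stably separating if all trades sufficiently close to it in $L^1$ are separating.
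\end{definition}

We apply these words to a feasible allocation through its trade. For $p\in\Delta^\circ$, the map $\pi$ is an isomorphism from $p^\perp$ to $m^\perp$. So for a competitive allocation the choice of $m$ does not matter, and self-sufficiency means $z(S)=0$.

With no atoms every trade is separating, by Lyapunov's theorem. With one atom, Lemma \ref{geometry} below shows that a trade is separating exactly when zero is in the closed convex hull of its essential range on $T_0$. With two commodities and $m=(0,1)$, a set of atoms is the pattern of a self-sufficient set exactly when its net purchase of the first commodity is at most the small consumers' total sales, and its net sale is at most their total purchases.

\paragraph{Transfers} To each trade $y$ we attach a convex cone $\Gamma(y)$. It consists of the bounded measurable $\varphi:T\to\R$ such that $\varphi(T)=0$ and
\begin{itemize}
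\item $\varphi\leq0$ on $T_0$, if $y$ is not split;
\item $\varphi=0$ on $T_0$ and $\varphi(S)=0$ for every self-sufficient $S$, if $y$ is split.
\end{itemize}
In the first case there is an atom, and $\Gamma(y)$ contains a function equal to $-1$ outside $A_1$. In the second case $\Gamma(y)$ is a linear space whose dimension is $k$ minus the rank. Thus $y$ is separating if and only if $\Gamma(y)=\{0\}$.

\paragraph{Parallel Engel curves} The economy has \emph{parallel Engel curves} if there are a competitive allocation $x^*$ with price $p$ and a choice of numeraire with $p\cdot m=1$ such that
\[
d_t(p,p\cdot\omega_t+c)=x^*_t+cm
\]
whenever the left side is at least as good for $t$ as $\omega_t$. This is the form demand takes in quasi-linear models with interior consumption. It also holds, for any endowments, when consumers share a homothetic preference.

\section{Results}

\subsection{Main results}

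Our main theorem is:

\begin{theorem}\label{main}
Let $\E$ be an economy.
\begin{enumerate}
\item If no competitive allocation is separating, then there are non-competitive core allocations arbitrarily close to $W(\E)$ in the supremum norm.
\item If $\E$ is smooth, then every separating core allocation is competitive.
\item If $\E$ is smooth and has parallel Engel curves, then it has one competitive allocation $x^*$, and $C(\E)=W(\E)$ if and only if $x^*$ is separating. More precisely, if $y^*$ is the trade of $x^*$, then the core lies in $\{x^*+\varphi m:\varphi\in\Gamma(y^*)\}$ and contains every such point with $\|\varphi\|_\infty$ small enough.
\end{enumerate}
\end{theorem}

In particular, if $y^*$ in point 3 is split, then the dimension of the core is the number of atoms minus the rank. When all agents are large, point 1 gives a complete answer with no restriction on income effects.

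\begin{theorem}\label{finite}
Let $\E$ be an economy with $\mu(T_0)=0$. Then $C(\E)=W(\E)$ if and only if $\omega$ is Pareto optimal.
\end{theorem}

Say that equivalence is \emph{stable} at $\E$ if it holds in every economy on the same measure space whose $\theta$ and $\omega$ are uniformly close enough to those of $\E$. The family $\Theta$ is held fixed, but it may contain preferences that no consumer in $\E$ has.

\begin{theorem}\label{stable}
Equivalence is stable at a smooth economy $\E$ if and only if $C(\E)=W(\E)$ and every competitive allocation is stably separating.
\end{theorem}

\begin{corollary}\label{classical}
Let $\E$ be smooth with $k\geq2$. Suppose the atoms are covered by disjoint coalitions $T_1,\dots,T_n$, each consisting of consumers with the same preferences and endowment. Let $\alpha_i$ be the fraction of $\mu(T_i)$ held by atoms, and suppose that $n=1$ or $\sum_i\alpha_i<1$. Suppose also that at each competitive allocation the vectors $z(S)$, $S\subseteq T_0$, span a space of dimension $l-1$. Then equivalence is stable at $\E$.
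\end{corollary}

The case $n=1$ is Shitovitz's hypothesis, and $\sum_i\alpha_i<1$ is that of Gabszewicz and Mertens. The last theorem says how common equivalence is.

\begin{theorem}\label{generic}
Fix a measure space with $\mu(T_0)>0$ and an assignment of preferences, and suppose commodities are indispensable. Give the set $\Omega$ of initial allocations the $L^1$ distance.
\begin{enumerate}
\item On an open dense subset of $\Omega$, every core allocation satisfies $x_t=d_t(p,p\cdot\omega_t)$ on $T_0$, where $p$ is its efficiency price. If $k\leq1$, then $C(\E)=W(\E)$ on this subset.
\item If $k\geq2$, then $C(\E)=W(\E)$ on one non-empty open subset of $\Omega$ and $C(\E)\neq W(\E)$ on another.
\end{enumerate}
\end{theorem}

The $L^1$ distance allows a large change in the endowments of a small group, and the proof of density uses this.

The proof of Theorem \ref{main} treats a core allocation as an equilibrium with transfers. We first show that in a smooth economy the transfers must lie in $\Gamma(y)$, and that in any economy transfers in $\Gamma(y)$ provoke no blocking near an equilibrium. The remaining difficulty is that there may be a continuum of equilibria with different cones, and that at a kink an equilibrium with transfers may be competitive at another price. We handle this with a fixed point argument in which the transfers are very large on $W(\E)$ and vanish a short distance away from it.

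\subsection{Transfer lemmas}

\begin{lemma}\label{geometry}
Let $y$ be a trade.
\begin{enumerate}
\item It is split if and only if there is a self-sufficient $S$ with $0<\mu(S)<\mu(T)$, or there are coalitions $S_n\subseteq T_0$ with $y(S_n)/\mu(S_n)\to0$.
\item There is $\kappa>0$ such that $|y(S)|\geq\kappa\mu(S)$ whenever $\varphi(S)<0$ for some $\varphi\in\Gamma(y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose $y$ is split, and take a minimising sequence $S_n$ with a fixed pattern $J$. If $J$ is empty we have the second alternative. Otherwise $\mu(S_n)$ is bounded away from zero. The set of pairs $(y(S),\mu(S))$ with $S$ of pattern $J$ is compact, so we have the first. For the converse, replace $S$ by its complement if necessary, or halve $S_n$ by Lyapunov's theorem.

For point 2, suppose first that $y$ is split. Then $\varphi(S)$ depends only on the pattern $J$ of $S$. If $\varphi(S)<0$, no set of pattern $J$ is self-sufficient, so by compactness $|y(S)|$ is bounded away from zero on such sets. There are finitely many patterns, and the claim follows.

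Now suppose that the infimum defining splitting is $c>0$. If $\varphi(S)<0$ then $\varphi(T\setminus S)>0$, so $S$ omits an atom. Since $y(T\setminus S)=-y(S)$,
\[
|y(S)|\geq c\min\{\mu(S),\mu(T\setminus S)\}\geq c\,\frac{\min_j\mu(A_j)}{\mu(T)}\,\mu(S).\qedhere
\]
\end{proof}

\begin{lemma}\label{in_cone}
Let $x$ be a core allocation of a smooth economy, with efficiency price $p$ and trade $y$. Then $\varphi=p\cdot z$ belongs to $\Gamma(y)$.
\end{lemma}

\begin{proof}
By Proposition \ref{prices}, $\varphi$ is bounded, $\varphi_t=s_t(p)$, and $\varphi\leq0$ on $T_0$. Also $\varphi(T)=0$. So we may assume $y$ is split.

If $S$ is self-sufficient, then $z(S)=cm$ for a scalar $c$. By (F3), $S$ blocks if $c<0$ and $T\setminus S$ blocks if $c>0$. Hence $z(S)=0$ and $\varphi(S)=0$. It remains to show $\varphi\geq0$ on $T_0$, and we take the two alternatives of Lemma \ref{geometry} in turn.

Let $S$ be self-sufficient with pattern $J$ and $0<\mu(S)<\mu(T)$. Then $q_J$ supports $x_t\gg0$ on $S$, so $q_J=p$ by smoothness. Proposition \ref{prices} gives $\varphi\geq0$ on $T_0\setminus S$. The same argument for $T\setminus S$ gives $\varphi\geq0$ on $T_0\cap S$.

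Now let $S_n\subseteq T_0$ satisfy $y(S_n)/\mu(S_n)\to0$. Write $z=z'+\varphi m/(p\cdot m)$. Then $p\cdot z'=0$ and $\pi z'=y$, so $z'(S_n)/\mu(S_n)\to0$. Put $q=q_\emptyset$ and suppose $q\neq p$. The pairs $(\theta_t,x_t)$ lie in a compact set of pairs $(\theta,b)$ in which $b\gg0$ is supported by $p$. On that set $q\cdot b-e(\theta,q,b)$ is lower semicontinuous, and it is positive by smoothness. So for some $c>0$,
\[
s_t(q)\leq q\cdot z_t-c\leq q\cdot z'_t-c\quad\text{on }T_0.
\]
Integrating over $S_n$ contradicts (\ref{pattern}) for large $n$. Thus $q_\emptyset=p$, and (\ref{pattern}) gives $\varphi\geq0$ on $T_0$.
\end{proof}

The next lemma does not need smoothness.

\begin{lemma}\label{no_block}
Let $x^*$ be a competitive allocation with trade $y^*$. There is $\eta>0$ with the following property. Let $x$ be an allocation and $\omega'$ an initial allocation with $\|x-x^*\|_\infty<\eta$ and $\|\omega'-\omega\|_\infty<\eta$. If $\varphi(S)<0$ for some $\varphi\in\Gamma(y^*)$, then $S$ does not block $x$ when endowed with $\omega'$.
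\end{lemma}

\begin{proof}
Let $p$ be an equilibrium price for $x^*$ and take $\kappa$ from Lemma \ref{geometry}. Let $D$ be the closure of the set of pairs $(\theta_t,x^*_t)$. It is compact, and $b=d(\theta,p,p\cdot b)$ for $(\theta,b)\in D$. We claim there are $M,\delta>0$ such that
\begin{equation}\label{loss}
|a-b|<\kappa/2+M\,p\cdot(a-b)
\end{equation}
whenever $(\theta,b)\in D$ and $u(\theta,a)\geq u(\theta,b)-\delta$.

Since $p\gg0$, there is $R$ such that (\ref{loss}) holds for all $|a|\geq R$ and all large $M$. Consider the compact set of triples with $(\theta,b)\in D$, $|a|\leq R$ and $u(\theta,a)\geq u(\theta,b)$. On it $p\cdot(a-b)\geq0$, with equality only if $a=b$, because demand is single-valued. So (\ref{loss}) holds on this set for large $M$. The inequality is strict, so by compactness it survives relaxing the utility constraint by some $\delta>0$. This proves the claim.

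Choose $\eta$ so that $(M+1)\eta<\kappa/2$ and so that $\|x-x^*\|_\infty<\eta$ implies $u_t(x_t)\geq u_t(x^*_t)-\delta$. Suppose $S$ blocks $x$ with $a$, where $a(S)=\omega'(S)$. Integrating (\ref{loss}) and using $p\cdot x^*_t=p\cdot\omega_t$ gives
\[
|(\omega'-x^*)(S)|\leq(\kappa/2+M\eta)\mu(S).
\]
But the left side is at least $|y^*(S)|-\eta\mu(S)\geq(\kappa-\eta)\mu(S)$, a contradiction.
\end{proof}

\subsection{A fixed point lemma}

Let $\Phi$ be a non-empty compact convex subset of a finite-dimensional space of bounded functions with integral zero. For $p\in\Delta^\circ$ and $\varphi\in\Phi$ define an allocation $X(p,\varphi)$ by
\[
X(p,\varphi)_t=d_t\big(p,\;c\,(p\cdot\omega_t+\varphi_t)^+\big),\qquad c=\frac{p\cdot\omega(T)}{\int(p\cdot\omega+\varphi)^+}\in(0,1].
\]
The map $X$ is continuous in the supremum norm. Excess demand $\zeta=X(p,\varphi)(T)-\omega(T)$ satisfies $p\cdot\zeta=0$.

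\begin{lemma}\label{fixed}
For every continuous $F:\Delta^\circ\times\Phi\to\Phi$ there is $(p,\varphi)$ such that $X(p,\varphi)$ is feasible and $F(p,\varphi)=\varphi$. The set $W(\E)$ is non-empty and compact in the supremum norm.
\end{lemma}

\begin{proof}
For $n>l$ let $\Delta_n=\{q\in\Delta:q\geq\one/n\}$. By Kakutani's theorem there is $(p^n,\varphi^n)\in\Delta_n\times\Phi$ such that $\varphi^n=F(p^n,\varphi^n)$ and $p^n$ maximises $q\cdot\zeta^n$ over $q\in\Delta_n$, where $\zeta^n$ is the excess demand at $(p^n,\varphi^n)$. The maximum is zero, so $\one\cdot\zeta^n\leq0$ and aggregate demand is bounded. By (F2) the $p^n$ lie in a compact subset of $\Delta^\circ$. For large $n$ the maximum is therefore attained in the relative interior of $\Delta_n$. Then $\zeta^n$ is a multiple of $\one$, and $p^n\cdot\zeta^n=0$ gives $\zeta^n=0$.

Taking $\Phi=\{0\}$ shows that $W(\E)$ is non-empty. By (F2) the equilibrium prices form a compact subset of $\Delta^\circ$, and $W(\E)$ is a continuous image of it.
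\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Point 1.} Call a function $\sigma$ \emph{leading positive} if the list $\sigma(A_1),\dots,\sigma(A_k)$ has a non-zero entry and the first such entry is positive. A positive linear combination of leading positive functions is leading positive, and in particular is not zero. If $y$ is not separating, then $\Gamma(y)$ contains a leading positive function. When $y$ is not split, take the function equal to $-1$ outside $A_1$. When $y$ is split, take any non-zero element or its negative.

By compactness, cover $W(\E)$ by finitely many open balls in the supremum norm, with centres $x^i\in W(\E)$ and radii $\eta_i$ given by Lemma \ref{no_block}. Let $y^i$ be the trade of $x^i$, and choose a leading positive $\sigma^i\in\Gamma(y^i)$. For a bounded allocation $x$, let $h(x)$ be its distance from $W(\E)$ and put
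\[
\sigma[x]=\sum_i\big(\eta_i-\|x-x^i\|_\infty\big)^+\sigma^i.
\]
Let $\epsilon>0$ be so small that every $x$ with $h(x)\leq\epsilon$ lies in one of the balls and gives no consumer the zero bundle. For such $x$ we have $\sigma[x]\neq0$.

Put $B=3|\omega(T)|$, and let $\Phi$ be the set of $\varphi$ in the span of the $\sigma^i$ with $\|\varphi\|_1\leq B$. Writing $x=X(p,\varphi)$, define the continuous map
\[
F(p,\varphi)=
\begin{cases}
B\left(1-\dfrac{h(x)}{\epsilon}\right)\dfrac{\sigma[x]}{\|\sigma[x]\|_1} & \text{if }h(x)\leq\epsilon,\\[2ex]
0 & \text{otherwise.}
\end{cases}
\]
Take $(p,\varphi)$ from Lemma \ref{fixed}, so that $x=X(p,\varphi)$ is feasible.

If $h(x)\geq\epsilon$, then $\varphi=0$ and $x$ is competitive, which is absurd. So $h(x)<\epsilon$ and no bundle is zero. Hence $p\cdot\omega_t+\varphi_t>0$, $c=1$, and
\[
x_t=d_t(p,p\cdot\omega_t+\varphi_t).
\]
Since $\varphi(T)=0$, we get $\|\varphi\|_1=2\int\varphi^-\leq2p\cdot\omega(T)<B$. As $\|\varphi\|_1=B(1-h(x)/\epsilon)$, it follows that $h(x)>0$. Thus $x$ is not competitive.

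Finally let $S$ be a coalition. If $\varphi(S)\geq0$, then $S$ does not block $x$, by (F4). If $\varphi(S)<0$, then $\sigma^i(S)<0$ for some $i$ with $\|x-x^i\|_\infty<\eta_i$, and $S$ does not block $x$, by Lemma \ref{no_block}. So $x$ is in the core.

\emph{Point 2.} Here $\Gamma(y)=\{0\}$, so Lemma \ref{in_cone} gives $p\cdot x_t=p\cdot\omega_t$. By Proposition \ref{prices}, $x$ is competitive.

\emph{Point 3.} Let $x^*$, $p$ and $m$ be as in the definition of parallel Engel curves, and let $x$ be in the core. Put $\varphi_t=s_t(p)\leq p\cdot z_t$. The bundle $a_t=d_t(p,p\cdot\omega_t+\varphi_t)$ is the cheapest one at $p$ that is indifferent to $x_t$. It is individually rational, so $a=x^*+\varphi m$. If $\varphi(T)<0$, then $T$ blocks $x$ by (F3). Hence $\varphi=p\cdot z$, and $x=a$ because demand is single-valued.

By smoothness $p$ is the only price supporting a core allocation, so $x^*$ is the only competitive allocation. The trade of $x=x^*+\varphi m$ is $y^*$, and Lemma \ref{in_cone} gives $\varphi\in\Gamma(y^*)$.

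Conversely, let $\varphi\in\Gamma(y^*)$ have small supremum norm, and put $x_t=d_t(p,p\cdot\omega_t+\varphi_t)$. By (F4) and Lemma \ref{no_block}, no coalition blocks $x$. So $x$ is individually rational. It therefore equals $x^*+\varphi m$ and is feasible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{finite}]
Suppose $\omega$ is not Pareto optimal. Then each competitive allocation differs from $\omega$, so its trade $y$ is not zero. Some coordinate of $y(A_1),\dots,y(A_k)$ gives a non-zero vector in $\R^k$. Since $T_0$ is null, this vector is orthogonal to the indicator vector of the pattern of every self-sufficient set. So the rank is less than $k$, and Theorem \ref{main} applies.

The other direction is standard; compare Proposition 1 of \cite{Clark21}. If $x\neq\omega$ is in the core, then strict convexity and (F3), applied to $(x+\omega)/2$, show that $T$ blocks $\omega$. So if $\omega$ is Pareto optimal, then $\emptyset\neq W(\E)\subseteq C(\E)\subseteq\{\omega\}$.
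\end{proof}

\subsection{Stable equivalence}

We use Fatou's lemma in several dimensions (\cite{Artstein79}). If $f^n:T_0\to\R^N$ are measurable and uniformly bounded and $f^n(T_0)$ converges, then there is a measurable $f$ such that $f(T_0)=\lim f^n(T_0)$ and $f_t$ is a limit point of $(f^n_t)$ for almost all $t$.

\begin{proof}[Proof of Theorem \ref{stable}]
\emph{Sufficiency.} Suppose $(\theta^n,\omega^n)\to(\theta,\omega)$ uniformly and $x^n$ is a non-competitive core allocation of the $n$th economy. Take prices $q^n_J$ from Proposition \ref{prices}, with efficiency price $p^n$, and put $w^n=p^n\cdot x^n$. We have $w^n\leq p^n\cdot\omega^n$ on $T_0$ and $w^n(T)=p^n\cdot\omega^n(T)$, so the $w^n$ are uniformly bounded. By (F2) the $p^n$ lie in a compact subset of $\Delta^\circ$, and so the $x^n$ are uniformly bounded. On $T_0$ define
\[
f^n_t=\Big(x^n_t,\ \big(\min\{0,s^n_t(q^n_J)\}\big)_J\Big),
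\]
where $s^n$ refers to $x^n$ in the $n$th economy. Pass to a subsequence along which $q^n_J\to q_J$, $p^n\to p$, the bundles of the atoms converge, and $f^n(T_0)$ converges. Define $x$ by these limits on the atoms, and on $T_0$ as the first component of the function given by Fatou's lemma. Then $x$ is feasible in $\E$.

Condition (\ref{pattern}) is equivalent to
\[
\sum_{j\in J}\int_{A_j}s_t(q_J)+\int_{T_0}\min\{0,s_t(q_J)\}\geq0.
\]
This holds for each $x^n$. Since $e$ is upper semicontinuous, it holds for $x$. Thus $x\in C(\E)=W(\E)$. By continuity $x_t=d_t(p,p\cdot x_t)$, so by smoothness the equilibrium price is $p$.

The non-negative functions $p^n\cdot\omega^n-w^n$ on $T_0$ have integrals tending to $p\cdot(\omega-x)(T_0)=0$. Hence $w^n\to p\cdot\omega$ in $L^1$, and so $x^n\to x$ in $L^1$. Since $x$ is stably separating, $x^n$ is separating for large $n$. By Theorem \ref{main} it is competitive, a contradiction.

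\emph{Necessity.} Stability includes $C(\E)=W(\E)$. Let $x$ be competitive with price $p$ and trade $y$, and suppose non-separating trades $y^n$ converge to $y$ in $L^1$. Given $\delta>0$, partition $T$ into the atoms and finitely many coalitions in $T_0$ on each of which $y$ varies by less than $\delta$. Let $\bar y^n$ be obtained by averaging $y^n$ on each cell. By Lyapunov's theorem, for each $S$ there is $S'$ of the same pattern and measure with $y^n(S')=\bar y^n(S)$. So $\bar y^n$ is not separating. Fix $n$ with $\|\bar y^n-y\|_\infty<2\delta$.

Let $z'$ satisfy $p\cdot z'=0$ and $\pi z'=\bar y^n$. Then $\omega'=x-z'$ is uniformly within a constant multiple of $\delta$ of $\omega$. For small $\delta$ it is an initial allocation, for which $x$ is competitive with trade $\bar y^n$. Choose a non-zero $\sigma\in\Gamma(\bar y^n)$ and put $\omega''=\omega'-\epsilon\sigma\one$. Then $x$ is feasible for $\omega''$, and $x_t=d_t(p,p\cdot\omega''_t+\epsilon\sigma_t)$. For small $\epsilon>0$, (F4) and Lemma \ref{no_block} show that $x$ is in the core for $\omega''$. It is not competitive for $\omega''$, because its only supporting price is $p$. So equivalence is not stable.
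\end{proof}

\begin{proof}[Proof of Corollary \ref{classical}]
Either $\sum_i\alpha_i<1$, or $n=1$ and $\alpha_1=1$. Let $U$ be the atomless set $T\setminus\bigcup_iT_i$. Let $x$ be a core allocation with efficiency price $p$ and trade $y$.

We first prove equal treatment, by a cutting argument in the manner of Gabszewicz and Mertens. There is $\lambda\in(0,1)$ such that each $T_i$ has a subset $S_i$ of measure $\lambda\mu(T_i)$ whose members have no more wealth $p\cdot x_t$ than the other members of $T_i$. Indeed, if $\alpha_1=1$, take a poorest atom. Otherwise line up each $T_i$ by wealth, with atoms first in ties. The values of $\lambda$ at which some cut falls inside an atom have Lebesgue measure at most $\sum_i\alpha_i<1$.

Let $b_i$ be the average bundle of $T_i\setminus S_i$. By convexity it is at least as good as $x_t$ for $t\in S_i$. Giving each such $t$ the bundle $\lambda x_t+(1-\lambda)b_i$ uses $\lambda x(T_i)$ in total. Add a set $U'\subseteq U$ with $z(U')=\lambda z(U)$, whose members keep their bundles. The resulting coalition uses exactly its own endowment. By strict convexity and (F3), $x_t=b_i$ on $S_i$. So the richer part of $T_i$ has the same average wealth as the poorer part, and $x$ is constant on $T_i$.

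Now let the atom $A_j\subseteq T_i$ have measure $\beta\mu(T_i)$. Take $\nu=\beta$ if $\alpha_1=1$, and $\nu$ slightly above $\beta$ otherwise. Define $\rho$ to be $1$ on $A_j$ and $0$ on the other atoms. On $T_0$ let it be $\nu$ on $U$, $(\nu-\beta)/(1-\alpha_i)$ on $T_i$, and $\nu/(1-\alpha_h)$ on $T_h$ for $h\neq i$. The values taken on $T_0$ lie in $(0,1)$, and $\int\rho y=\nu y(T)=0$. By Lyapunov's theorem there is a self-sufficient coalition of pattern $\{j\}$. This holds for every $j$, and $k\geq2$, so $x$ is separating. Theorem \ref{main} gives $C(\E)=W(\E)$.

By the spanning assumption, small changes of $\rho$ on $T_0$ show that the compact convex set $\{y(S):S\text{ has pattern }\{j\}\}$ contains a ball about zero in $m^\perp$. Replacing $y$ by $y'$ moves this set by at most $\|y-y'\|_1$ in Hausdorff distance. So for $y'$ near $y$ it still contains zero. Thus $x$ is stably separating, and Theorem \ref{stable} applies.
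\end{proof}

\subsection{Generic equivalence}

\begin{proof}[Proof of Theorem \ref{generic}]
Fix $\omega^0\in\Omega$. Choose $R>|\omega^0(T)|$ and $\delta>0$ with $\omega^0\geq2\delta\one$. Let $N$ be the open set of $\omega$ such that $|\omega(T)|<R$ and $\int_{T_0}|\omega-\omega^0|<\delta\mu(T_0)/2$.

We first bound prices. If $\omega\in N$, then $\omega_t\geq\delta\one$ on more than half of $T_0$. In a core allocation, a non-null set of these consumers has $|x_t|\leq R'=2\sqrt{l}R/\mu(T_0)$. Consider the triples $(\theta,b,p)$ such that $|b|\leq R'$, $u(\theta,b)\geq u(\theta,\delta\one)$, and $p$ supports $b$. They form a compact set, since $p\cdot b-e(\theta,p,b)$ is non-negative and lower semicontinuous. On this set $b\gg0$, and so $p\gg0$ by (F1). Hence there is $\gamma>0$ such that all efficiency prices for $\omega\in N$ satisfy $p\geq\gamma\one$. Choose $c\in(0,1)$ such that
\begin{equation}\label{floor}
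d(\theta,p,w)\geq2c\one\quad\text{whenever }p\geq\gamma\one\text{ and }\gamma\leq w\leq2.
\end{equation}

\emph{Point 1.} Let $G_i$ be the set of small consumers with $1<\omega_{ti}<2$ and $\omega_{th}<c$ for all $h\neq i$. These sets are disjoint. For $g>0$ let $N_g$ be the set of $\omega\in N$ with $\mu(G_i)>g$ for every $i$. It is open. Changing $\omega^0$ on $l$ small coalitions shows that $\omega^0$ is in the closure of $\bigcup_gN_g$. So the union of the sets $N_g$ over all $\omega^0$ and $g$ is open and dense.

Let $\omega\in N_g$, and let $x$ be a core allocation with efficiency price $p$. Let $q$ be the positive multiple of $q_\emptyset$ such that $q\leq p$ and $q_i=p_i$ for some $i$. By Proposition \ref{prices}, $q\cdot z_t\geq0\geq p\cdot z_t$ on $T_0$. For $t\in G_i$ this gives
\[
\gamma\leq q\cdot\omega_t\leq q\cdot x_t\leq p\cdot x_t\leq p\cdot\omega_t\leq2.
\]
By (\ref{floor}), $z_{th}\geq c$ for $h\neq i$. Since $(p-q)\cdot z_t\leq0$, we get $q=p$. Hence $p\cdot z_t=0$ on all of $T_0$. If there is just one atom, its budget balances by feasibility, and $x$ is competitive.

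\emph{Point 2, equivalence.} Continue with $\omega\in N_g$ and $x$. For every $i$, the members of $G_i$ now have wealth in $[\gamma,2]$. So $v_i=z(G_i)$ lies in $p^\perp$ and has $v_{ih}\geq gc$ for $h\neq i$. Any linear functional on $p^\perp$ is represented, after adding a multiple of $p$, by some $\xi\geq0$ with a zero coordinate $\xi_i$. Then $\xi\cdot v_i\geq gc|\xi|$. By separation, the convex hull of the $v_i$ contains every $b\in p^\perp$ with $|b|\leq gc$. By Lyapunov's theorem each such $b$ equals $z(S)$ for some $S\subseteq T_0$.

Put $\epsilon=gc/(\sqrt{l}+1+1/\gamma)$, and suppose $|\omega(A_j)|<\epsilon$ for all $j$. This defines an open subset of $N_g$. It is non-empty whenever $N_g$ is, because scaling down the endowments of atoms preserves $N_g$. Suppose $\tau=p\cdot z(A_j)<0$ for some $j$. Then $|\tau|\leq\epsilon$ and $|x(A_j)|\leq\epsilon/\gamma$. So $b=\tau\one-z(A_j)$ lies in $p^\perp$ and $|b|\leq gc$. Take $S\subseteq T_0$ with $z(S)=b$. Then $z(A_j\cup S)=\tau\one\ll0$, and $A_j\cup S$ blocks $x$. Thus the numbers $p\cdot z(A_j)$ are non-negative. They sum to zero, so $x$ is competitive.

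\emph{Point 2, non-equivalence.} Put $U=T\setminus(A_1\cup A_2)$. Consider the $\omega$ such that $\omega(A_1)+\omega(A_2)\gg\one$ and, for $j=1,2$, the atom $A_j$ strictly prefers the total consumption $\one/2$ to the total consumption $\omega(A_j)+\omega(U)$. They form an open set. Since commodities are indispensable, it is non-empty: take $\omega(A_1)$ slightly above $(1,0,\dots,0)$, $\omega(A_2)$ slightly above $(0,1,\dots,1)$, and $\omega(U)$ near zero.

Suppose a competitive allocation $x$ had a self-sufficient set containing just one of $A_1$ and $A_2$. Its complement would be self-sufficient too, so $x(A_j)\leq\omega(A_j)+\omega(U)$ for $j=1,2$. Then $A_1\cup A_2$ would block $x$. So every competitive allocation has rank less than $k$, and Theorem \ref{main} gives $C(\E)\neq W(\E)$.
\end{proof}

\subsection{An economy with income effects}

Finally, we show that parallel Engel curves cannot be dropped from Theorem \ref{main}, whatever test on equilibrium trades is used.

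\begin{proposition}
There are two smooth economies on the same measure space, each with a unique competitive allocation, such that their equilibrium prices and net trades are the same and equivalence holds in just one of them.
\end{proposition}

\begin{proof}
Let $l=2$, and let $v$ be the price of the first commodity in units of the second. Let $f:(0,\infty)\to(0,\infty)$ be continuous, strictly increasing, and proportional to $v$ near zero and near infinity. The utility function
\[
b_1\exp\int_1^{b_2/b_1}\frac{d\rho}{\rho+f^{-1}(\rho)}
\]
defines smooth homothetic preferences whose demand satisfies $b_2/b_1=f(v)$.

There are two types of small consumers. Type one has mass $1$, endowment $(3,1)$, and $f(v)=1+(v-1)^3$ near $v=1$. Type two has mass $\gamma<1$, endowment $(1,3)$, and $f(v)=3v$. It buys the first commodity when $v<1$ and sells it when $v>1$. There is one atom, with mass $1$ and endowment $(1,5)$.

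Let $Q(v)$ be total endowment minus the demand of the small consumers, and put $r=Q_2/Q_1$ wherever $Q\gg0$. When $\gamma=0$ we have $Q(1)=(2,4)$ and $Q'(1)=(-1/2,-1/2)$, so $r(1)=2$ and $r'(1)=1/4$. Fix a small $\gamma>0$ and an open interval $I$ about $1$ on which $Q\gg0$, $r'>0$, $r(v)<3v$, and type one sells the first commodity. For $v\leq1$ we have $Q_2\geq2$ and $Q_1\leq5$, so $r\geq2/5$ where defined. For $v\geq1$ we have $Q_1\geq1$ and $Q_2\leq9$, so $r\leq9$ where defined.

Pick $v^*<1<v'<v''$ in $I$. At price $v''$, transfer wealth $\epsilon>0$ from each consumer of type two to the atom. Both types sell the first commodity at $v'$. So we can choose $\epsilon$ so small that every small consumer can still afford the bundle he would demand at $v'$. The transfer frees commodities in the ratio $3v''>r(v'')$, so the bundle left for the atom has a ratio $r''>r(v'')$.

Define the atom's function on $[v^*,v'']$ by $f(v)=r(v)+c(v-v^*)$, where $c>0$ makes $f(v'')=r''$. Extend it steeply enough that, within $I$, it falls below $2/5$ on the left while staying below $r$, and rises above $9$ on the right while staying above $r$. Complete it to a function of the required form. Then $f=r$ only at $v^*$, which is therefore the unique equilibrium price. At $v^*$ type one sells the first commodity and type two buys it, so the competitive allocation is separating.

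The allocation demanded at $v''$ after the transfer is feasible, because $f(v'')=r''$. By (F4) at $v''$, no coalition containing the atom blocks it. By (F4) at $v'$, no coalition of small consumers blocks it. So it is in the core. It is not competitive, since its only supporting price is $v''$.

For the second economy, let $z^*$ be the equilibrium net trade of the first. Give all consumers one Cobb--Douglas preference and the endowments $b-z^*_t$, where $b$ is a large bundle supported by the price $v^*$. The constant allocation $b$ is competitive with net trade $z^*$, and Engel curves are parallel. By Theorem \ref{main} it is the only core allocation.
\end{proof}

\end{document}
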